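\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\law}{\xrightarrow{\mathcal{L}}}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Distribution of Linear Functionals of the Resolvent of Complex Ginibre and Deformed Ginibre Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inside the spectrum of a non-Hermitian random matrix $M$, the resolvent $G(z)=(z-M)^{-1}$ can stay random as the dimension $N$ grows. Bousseyroux, Bouchaud and Potters found the law of one diagonal entry when $M$ is a complex Ginibre matrix, at finite $N$ and in the bulk, edge and outer regimes.

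We extend their result from one entry to the functionals $\Tr(AG(z))$. For the complex Ginibre matrix we obtain the exact joint law of a $k\times k$ block when $N\ge 2k$. In all regimes we obtain the asymptotic law of $\Tr(AG(z))$ for every $A$ with bounded trace and Hilbert--Schmidt norm, whatever its rank. In the bulk we remove the condition on the trace and treat every matrix $M=S+LXR$, where $X$ is complex Ginibre, $S,L,R$ are deterministic and $L,R$ are invertible. The Student law is the rank-one case. At the other extreme, under mild non-degeneracy conditions, the Stieltjes transform of these matrices has universal bulk fluctuations. Their law has the tail conjectured by the three authors, but not the conjectured symmetry under inversion.
\end{abstract}

\section{Introduction}

Much of what is known about the spectrum of an $N\times N$ random matrix $M$ is read from its resolvent and its Stieltjes transform,
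\begin{equation}
G(z)=(z-M)^{-1},\qquad \g^N(z)=\frac1N\Tr G(z).
\end{equation}
When $z$ is inside the limiting spectrum, nearby eigenvalues give these quantities heavy tails. For Hermitian $M$ and real $z$ the outcome is a Cauchy law, in great generality \cite{AW}.

The non-Hermitian problem was taken up by Bousseyroux, Bouchaud and Potters \cite{BBP} for the complex Ginibre matrix, whose entries are independent $\mathcal N_\C(0,1/N)$ variables. Using a formula of Fyodorov \cite{F18}, they computed the law of $[G(z)]_{11}$ at finite $N$, and its limits for $z$ inside, near and outside the unit circle. For fixed $|z|<1$, the variable $([G(z)]_{11}-\bar z)/\sqrt{1-|z|^2}$ converges to the complex Student law with density
\begin{equation}\label{student}
\omega\in\C\mapsto \frac1\pi\frac1{(1+|\omega|^2)^2}.
\end{equation}
They also conjectured that the rescaled fluctuations of $\g^N(z)$ have a universal limit $Z$, with $\PP(|Z|\ge r)\sim r^{-2}$ and with $Z$ distributed as $\sqrt2/Z$.

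An entry and the trace are the two extreme cases of a functional $\Tr(AG(z))$. What is its law for a general matrix $A$? How much of the answer survives when the Ginibre matrix is deformed?

Away from the spectrum these questions belong to the theory of central limit theorems; see \cite{OR} for entries and \cite{RS} for traces. Inside the spectrum, the closest works we know of, apart from \cite{BBP}, concern other observables. They are the bulk universality of eigenvalues \cite{MO}, the statistics of eigenvectors and overlaps \cite{DYYY,Os}, the Kac--Rice formulas for deformed Ginibre matrices \cite{F25}, and the electric field of the infinite Ginibre process \cite{SWY}.

Our method borrows from several sources. As in \cite{MO,DYYY}, we combine a partial triangularization, a duality for characteristic polynomials and a Gaussian approximation of the resulting vectors. The idea of removing a large but fixed number of rows comes from Tao and Vu \cite{TV}. The idea that corners determine an invariant ensemble comes from Olshanski and Vershik \cite{OV}.

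Section \ref{s:gin} extends both theorems of \cite{BBP} for the Ginibre matrix: the exact law to blocks, and the limit laws to all $A$ with bounded trace and Hilbert--Schmidt norm. Section \ref{s:bulk} contains our main result, which treats every $A$ and every deformation in the bulk. Section \ref{s:conj} applies it to the conjectures, and Section \ref{s:sum} is a summary. All proofs are in the appendix.

We write $\av B=N^{-1}\Tr B$, $\|B\|$ for the operator norm, $\|B\|_2$ for the Hilbert--Schmidt norm, and $B_{[k]}$ for the upper left $k\times k$ corner. A \emph{standard Gaussian} matrix has independent $\mathcal N_\C(0,1)$ entries. A random matrix is \emph{rotationally invariant} if unitary conjugation preserves its law. Finally, $\Delta$ is the Vandermonde determinant and $d$ is the bounded Lipschitz distance between the laws of two random variables.

\section{The distribution of the linear functionals of the resolvent}\label{s:gin}

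We start with the exact law of a block.

\begin{theorem}\label{finite}
Let $M$ be an $N\times N$ complex Ginibre matrix, $z\in\C$ and $N\ge2k$. Then
\begin{equation}\label{blocklaw}
\big(G(z)_{[k]}\big)^{-1}-z\ \sim\ N^{-1/2}\,\Xi\,\cY^{-1/2},
\end{equation}
where $\Xi$ is $k\times k$ standard Gaussian and $\cY$ is an independent, rotationally invariant, positive matrix. The eigenvalues $y$ of $\cY$ form the first marginal of the density on $(0,1)^k\times(0,\infty)^k$ proportional to
\begin{equation}\label{yq}
\Delta(y)^2\Delta(q)^2\prod_{i,j=1}^k(|z|^2y_i+q_j)\prod_{i=1}^k(1-y_i)^{N-2k}e^{N|z|^2y_i}\prod_{j=1}^k(|z|^2+q_j)^{N-2k}e^{-Nq_j}.
\end{equation}
\end{theorem}

The limits of \eqref{blocklaw} have the form $\Omega^\alpha_k=\Xi\,\Theta^{-1/2}$, where $\Theta$ is a rotationally invariant positive $k\times k$ matrix independent of $\Xi$. The next theorem says that the matrix $\Omega_N^\alpha$, of full size, describes functionals of unbounded rank as well.

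\begin{theorem}\label{regimes}
Let $M$ be an $N\times N$ complex Ginibre matrix, and let $z=z_N$ satisfy $\sqrt N(|z|^2-1)\to\alpha\in[-\infty,+\infty]$. Define $\gamma_N$, $\sigma_N$ and $\Theta$ as follows, with the regimes numbered as in \cite{BBP}.
\begin{itemize}
\item Regime (1), $\alpha=-\infty$. Here $\gamma_N=\bar z$, $\sigma_N^2=1-|z|^2$, and $\Theta=\Xi'\Xi'^*$ with $\Xi'$ a $k\times k$ standard Gaussian matrix.
\item Regimes (2) and (3), $\alpha\in\R$. Here $\gamma_N=1/z$ and $\sigma_N^2=N^{-1/2}$. The eigenvalues $\theta$ of $\Theta$ form the first marginal of the density on $(0,\infty)^{k}\times(0,\infty)^k$ proportional to
\begin{equation}\label{edge}
\Delta(\theta)^2\Delta(\kappa)^2\prod_{i,j}(\theta_i+\kappa_j)\prod_ie^{\alpha\theta_i-\theta_i^2/2}\prod_je^{-\alpha\kappa_j-\kappa_j^2/2}.
\end{equation}
\item Regime (4), $\alpha=+\infty$. Here $\gamma_N=1/z$, $\sigma_N^{-2}=N|z|^2(|z|^2-1)$, and $\Theta=1$.
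\end{itemize}
Then $(G(z)_{[k]}-\gamma_N)/\sigma_N\law\Omega_k^\alpha$ for each $k$. Moreover, for each $C>0$,
\begin{equation}\label{allA}
\sup_{\|A\|_2+|\Tr A|\le C} d\left(\frac{\Tr A(G(z)-\gamma_N)}{\sigma_N},\ \Tr A\Omega^\alpha_N\right)\underset{N\to\infty}\longrightarrow0,
\end{equation}
where the supremum is over deterministic $N\times N$ matrices.
\end{theorem}

\paragraph{Remarks}
\begin{itemize}
\item For $k=1$ and $y=1/(1+t)$, integrating out $q$ in \eqref{yq} gives Theorem 2.1 of \cite{BBP}. The choice $A=e_1e_1^*$ in \eqref{allA} gives the limit laws of their Theorem 2.2. Regime (1) is stated there for $1-|z|^2\gg N^{-1}$, but it requires $1-|z|^2\gg N^{-1/2}$, since the edge law holds closer to the circle.
\item If $a_1,\dots,a_N$ are the singular values of $A$, then $\Tr A\Omega_N^\alpha$ is the Gaussian mixture
\begin{equation}\label{mixture}
\mathcal N_\C\Big(0,\ \sum_ja_j^2\,[\Theta^{-1}]_{jj}\Big).
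\end{equation}
\item The matrix $\Omega_k^{-\infty}$ has the law of $\Xi\,\Xi'^{-1}$, the spherical ensemble. We denote it simply by $\Omega_k$.
\end{itemize}

\section{Universality in the bulk region}\label{s:bulk}

Let $X$ be an $N\times N$ complex Ginibre matrix and $D$ a deterministic matrix. We study $(D-X)^{-1}$; the Ginibre resolvent is the case $D=z$. Being in the bulk means that the equation
\begin{equation}\label{eta}
\av{(D^*D+\eta^2)^{-1}}=1
\end{equation}
has a solution $\eta>0$, necessarily unique, which stays away from $0$. Put
\[
P_1=(D^*D+\eta^2)^{-1/2},\qquad P_2=(DD^*+\eta^2)^{-1/2},\qquad \mu=\av{P_1^4}.
\]
To an $N\times N$ matrix $A$ we associate the $2N\times2N$ matrix
\begin{equation}\label{hat}
\widehat A=\begin{pmatrix}\eta\,P_2AP_1&0\\0&\mu^{-1/2}\av{AD^*P_2^4}\,1_N\end{pmatrix}.
\end{equation}

\begin{theorem}\label{main}
For each $\eta_0>0$,
\begin{equation}\label{mainlim}
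\sup_{D,A}\ d\Big(\Tr A\big[(D-X)^{-1}-D^*P_2^2\big],\ \Tr\widehat A\,\Omega_{2N}\Big)\underset{N\to\infty}\longrightarrow0,
\end{equation}
where the supremum is over all deterministic $D$ with $\eta\ge\eta_0$ and all deterministic $A$ with $\|\widehat A\|_2\le1$. Suppose in addition that $\Tr(\widehat A^*\widehat A)^p\to t_p$ for every $p\ge1$ along a sequence of such pairs. Then both variables converge in law, and the limit depends only on $(t_p)$.
\end{theorem}

\paragraph{Remarks}
\begin{itemize}
\item The condition $\|\widehat A\|_2\le1$ is only a normalization. The matrix $D$ need not be normal or bounded, and need not have a limiting spectrum.
\item The map $A\mapsto\widehat A$ is linear, so the theorem also gives the joint law of finitely many functionals.
\item For the Ginibre resolvent at fixed $|z|<1$ we have $\eta^2=1-|z|^2$ and $P_1=P_2=1$, hence
\begin{equation}\label{hatgin}
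\widehat A=\sqrt{1-|z|^2}\,A\ \oplus\ \bar z\av A1_N .
\end{equation}
The second block is negligible when $\Tr A$ is bounded. For $A=N^{-1/2}1_N$ it raises $\|\widehat A\|_2^2$ from $1-|z|^2$ to $1$. This accounts for the two different tail amplitudes noticed in \cite{BBP}. It also shows that the condition on the trace cannot simply be dropped from \eqref{allA}.
\end{itemize}

\section{Consequences for the conjectures}\label{s:conj}

Let $M=S+LXR$, where $S,L,R$ are deterministic and $L,R$ are invertible. Then
\[
G(z)=R^{-1}(D-X)^{-1}L^{-1},\qquad D=L^{-1}(z-S)R^{-1},
\]
so Theorem \ref{main} applies to every linear functional of $G(z)$ as long as $\eta\ge\eta_0$.

\subsection{On the entries of the resolvent}

The entry $[G(z)]_{11}$ corresponds to the rank-one matrix $A=L^{-1}e_1e_1^*R^{-1}$. The Hilbert--Schmidt norm of the second block of $\widehat A$ is then $O(N^{-1/2})$ times that of the first. Therefore $([G(z)]_{11}-\Tr AD^*P_2^2)/(\eta\|P_2AP_1\|_2)$ converges to the Student law \eqref{student}. This is the shape predicted by Conjecture 5.1 of \cite{BBP}. We do not address the identification of the scale with the self-overlap.

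\subsection{On the normalized trace}

Let $A_0=L^{-1}R^{-1}=\partial_zD$. The deterministic counterparts of the Stieltjes transform and of the spectral density are
\begin{equation}\label{grho}
\g_N^\circ(z)=\av{A_0D^*P_2^2},\qquad
\pi\rho_N(z)=\eta^2\av{A_0P_1^2A_0^*P_2^2}+\frac{|\av{A_0D^*P_2^4}|^2}{\mu}.
\end{equation}
Differentiating \eqref{eta} shows that $\pi\rho_N=\partial_{\bar z}\g_N^\circ$. For the Ginibre matrix, $\g^\circ_N(z)=\bar z$ and $\pi\rho_N=1$.

\begin{theorem}\label{trace}
Assume that $\eta$ and $\rho_N(z)$ are bounded below by positive constants, and that $\|P_2A_0P_1\|=o(\sqrt N)$. Then
\begin{equation}\label{Zlim}
\sqrt N\,\frac{\g^N(z)-\g_N^\circ(z)}{\sqrt{\pi\rho_N(z)}}\law Z\sim\mathcal N_\C(0,\Upsilon),
\end{equation}
where $\Upsilon$ is the limit in law of $\Upsilon_N=\av{(\Xi\Xi^*)^{-1}}$ for $\Xi$ an $N\times N$ standard Gaussian matrix. We have $\PP(|Z|\ge r)\sim r^{-2}$ as $r\to\infty$. There is no constant $c$ such that $Z$ and $c/Z$ have the same law.
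\end{theorem}

\paragraph{Remarks}
\begin{itemize}
\item The norm condition holds if $\|L^{-1}R^{-1}\|$ is bounded. It also holds if $S=0$ and $z\ne0$ is fixed, because then $A_0=D/z$ and $\|P_2DP_1\|\le1/(2\eta)$.
\item By conditioning, $S,L,R$ may be random and independent of $X$, provided the assumptions hold with probability tending to one. The product of three matrices simulated in \cite{BBP} has this form, with $S=0$ and $R=1$.
\item The universality and the tail in Conjecture 5.2 of \cite{BBP} thus hold in this class, with the finite-$N$ quantities \eqref{grho} in place of their limits. The symmetry in that conjecture is false, already for the Ginibre matrix.
\item Up to a scale factor, $\Upsilon$ is the sum of the inverse points of a Bessel process, studied in \cite{ABGS}. We do not use this fact.
\end{itemize}

\section{Summary}\label{s:sum}

The table compares the results of \cite{BBP} with those proved here.

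\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|}
\hline
&\textbf{In \cite{BBP}}&\textbf{Here}\\\hline
Ginibre, finite $N$&one diagonal entry&a $k\times k$ block, $2k\le N$\\\hline
Ginibre, all regimes&one diagonal entry&$\Tr AG$ with $\|A\|_2+|\Tr A|\le C$\\\hline
$S+LXR$, bulk&conjectures (invariant case)&$\Tr AG$ for every $A$\\\hline
\end{tabular}
\end{center}

We have not treated the trace at the edge, the edge of deformed matrices, or ensembles without a Gaussian component.

\section{APPENDIX}

\subsection{Reminders}

\paragraph{Polar coordinates.} A \emph{frame} is a matrix $V$ with orthonormal columns, and $V_\perp$ completes it to a unitary matrix. Frames spanning a given subspace are always chosen uniformly at random. If an $N\times n$ matrix is written $V\Sigma^{1/2}$ with $\Sigma>0$, Lebesgue measure is proportional to $(\det\Sigma)^{N-n}d\Sigma\,dV$, where $dV$ is Haar measure \cite[Ch.~3]{For}. We use three standard consequences.

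First, for a function $f$ of an $N\times(N-k)$ matrix,
\begin{equation}\label{BP}
\int f=c_{N,k}\int f(U_\perp Y')\,|\det Y'|^{2k}\,dY'\,d(U,U_\perp),
\end{equation}
where $Y'$ is square and $(U,U_\perp)$ is Haar unitary.

Second, let $P>0$ and let $\xi$ be $N\times k$ standard Gaussian. The frame $V=P\xi(\xi^*P^2\xi)^{-1/2}$ has density
\begin{equation}\label{angular}
(\det P)^{-2k}\det(V^*P^{-2}V)^{-N}
\end{equation}
with respect to Haar probability measure.

Third, for $N\ge 2k$, the squared singular values of the $k\times k$ corner of a Haar unitary matrix have density proportional to $\Delta(y)^2\prod_i(1-y_i)^{N-2k}$.

\paragraph{Duality.} Let $D'$ be a square matrix of any size, and let $X'$ have independent $\mathcal N_\C(0,1/N)$ entries. For every integer $n\ge1$,
\begin{equation}\label{dual}
\E|\det(D'-X')|^{2n}=c_{N,n}\int_{(0,\infty)^n}\Delta(q)^2\prod_{j=1}^ne^{-Nq_j}\det(D'^*D'+q_j)\,dq .
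\end{equation}
This is due to Grela \cite{Gr}; see also \cite[Cor.~2.5]{LZ}. We have written the dual $n\times n$ Gaussian integral in terms of squared singular values. Constants such as $c_{N,n}$ depend only on their indices and may change from line to line.

\paragraph{Wishart matrices.} If $\Xi$ is $k\times n$ standard Gaussian with $n>k$, then $\E\Tr(\Xi\Xi^*)^{-1}=k/(n-k)$. Let $\Theta_N=\Xi\Xi^*$ with $\Xi$ square of size $N$. Then $(\Theta_N^{-1})_{[k]}$ has the law of $\Theta_k^{-1}$, and $N\lambda_{\min}(\Theta_N)$ is exponential with mean one \cite{Ed}.

\paragraph{Le Cam's lemmas} \cite[Ch.~6]{vdV}. Let $\ell_N=d\PP_N/d\QQ_N$, and suppose that $(\ell_N,T_N)\law(\ell,T)$ under $\QQ_N$, with $\E\ell=1$. Then events of vanishing $\QQ_N$-probability have vanishing $\PP_N$-probability. Moreover, under $\PP_N$ the variable $T_N$ converges to the law of $T$ reweighted by $\ell$.

\paragraph{Two elementary facts.}
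\begin{itemize}
\item[(F1)] If log-concave functions on $\R$ or on $[0,\infty)$ converge locally uniformly to $e^{as-bs^2}$ with $b>0$, they are eventually bounded by $Ce^{-|s|}$.
\item[(F2)] If $\lim_K\limsup_Nd(x_N,\chi_K)=0$, then $(x_N)$ and $(\chi_K)$ are Cauchy for $d$ and converge in law to the same limit.
\end{itemize}

\subsection{Proof of Theorem \ref{finite}}

Let $Y=z-M$ and $E=(e_1,\dots,e_k)$, and let $V$ be a frame spanning the kernel of $E_\perp^*Y$. Then $YV=E(E^*YV)$, so that $GE=V(E^*YV)^{-1}$ and
\[
(G_{[k]})^{-1}=z-E^*MV\,(E^*V)^{-1}.
\]
The frame $V$ is independent of the first $k$ rows of $M$. Hence $-\sqrt NE^*MV$ is standard Gaussian and independent of $V$. This gives \eqref{blocklaw} with $\cY=E^*VV^*E$.

Apply \eqref{BP} to the adjoint of $E_\perp^*Y$. The density of $V$ with respect to Haar measure is then proportional to
\[
e^{-N|z|^2\|E_\perp^*V\|_2^2}\ \E|\det(zE_\perp^*V_\perp-X')|^{2k}.
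\]
Here $\|E_\perp^*V\|_2^2=k-\sum_i y_i$. The squared singular values of $E_\perp^*V_\perp$ are $y_1,\dots,y_k$, together with $1$ repeated $N-2k$ times. By \eqref{dual} the density therefore depends only on $y$, so $\cY$ is rotationally invariant. Multiplying by the Haar density of $y$ gives \eqref{yq}. \qed

\subsection{Proof of Theorem \ref{regimes}}

The matrix $(G-\gamma_N)/\sigma_N$ is rotationally invariant. By Lemma \ref{corners}, it suffices to prove the convergence of its corners. Fix $k$, and put $r=|z|^2$ and $m=N-2k$. In each regime we rescale \eqref{yq} and use dominated convergence. The rescaled Vandermonde and coupling factors are bounded by a fixed polynomial, and the one-variable weights are dominated explicitly or by (F1).

\subsubsection{Regime (1)}

Let $\delta=1-r$, so that $N\delta^2\to\infty$. Put $y=\theta/(N\delta)$ and $q=m/N-r+s/\sqrt N$. The weight $(1-y)^me^{Nry}$ tends to $e^{-\theta}$, and it is at most $e^{-(m-Nr)y}\le e^{-\theta/2}$ for large $N$. The weight of $q$, divided by its value at $s=0$, tends to $e^{-s^2/2}$ on a domain that exhausts $\R$. Finally, $(ry_i+q_j)/\delta\to1$. The limiting density of $\theta$ is thus proportional to $\Delta(\theta)^2\prod_i e^{-\theta_i}$, which is that of $\Xi'\Xi'^*$.

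Hence $(G_{[k]})^{-1}=z+\sqrt\delta\,\Omega'$ with $\Omega'\law\Xi\Xi'^{-1}$, and
\[
\frac{G_{[k]}-\bar z}{\sqrt\delta}=(\sqrt\delta-\bar z\Omega')(z+\sqrt\delta\,\Omega')^{-1}.
\]
Along a subsequence where $z$ converges, this tends in law to $(\sqrt\delta\,\Xi'-\bar z\Xi)(z\Xi'+\sqrt\delta\,\Xi)^{-1}$, with the limiting values of $z$ and $\delta$. Since $|z|^2+\delta=1$, the two matrices in parentheses are again independent and standard Gaussian. The limit is therefore $\Omega_k$.

\subsubsection{Regimes (2) and (3)}

Put $y=\theta/\sqrt N$ and $q=\kappa/\sqrt N$. Locally uniformly,
\[
(1-y)^me^{Nry}\to e^{\alpha\theta-\theta^2/2},\qquad (1+q/r)^me^{-Nq}\to e^{-\alpha\kappa-\kappa^2/2},\qquad \sqrt N(ry_i+q_j)\to\theta_i+\kappa_j .
\]
This gives \eqref{edge}, so $(G_{[k]})^{-1}=z+N^{-1/4}\Omega'$ with $\Omega'\law\Omega_k^\alpha$. Inverting, $N^{1/4}(G_{[k]}-1/z)=-z^{-2}\Omega'+o(1)$ in probability. We conclude because $|z|\to1$ and the law of $\Omega'$ is invariant under multiplication by a phase.

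\subsubsection{Regime (4)}

Let $\delta=r-1$ and $y_*=1-m/(Nr)$. Then $y_*\ge\delta/r$, $y_*\sim\delta/r$ and $N\delta^2/r\to\infty$. Put $1-y=(1-y_*)(1+s/\sqrt m)$ and $q=\kappa/(Ny_*)$.

The weight of $y$, divided by its value at $s=0$, tends to $e^{-s^2/2}$, and $|y/y_*-1|\le|s|/(\delta\sqrt m)$. The weight $(1+q/r)^me^{-Nq}$ is at most $e^{-\kappa}$. It tends to $e^{-\kappa}$, because $mq^2/r^2\le\kappa^2/(N\delta^2)$. Finally, $(ry_i+q_j)/(ry_*)\to1$. It follows that $\cY/y_*\to1$ in probability.

Thus $(G_{[k]})^{-1}=z+\sqrt{r/(N\delta)}\,\Omega'$ with $\Omega'\law\Xi$. Since $N\delta\to\infty$, we can invert as in the previous regime. The resulting scale is $r^{-1}\sqrt{r/(N\delta)}=\sigma_N$. \qed

\subsection{Proof of Theorem \ref{main}}

The law of $X$ is invariant under left and right multiplication by unitary matrices. We may therefore assume that $D$ is diagonal and nonnegative, so that $P_1=P_2=:P$. By \eqref{eta}, $\eta\le1\le\mu\le\eta^{-2}$. Put
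\[
Y=D-X,\qquad x_N=\Tr A(Y^{-1}-DP^2),\qquad \widetilde A=PAP,
\]
\[
\tau^2=\av{D^2P^4}=1-\eta^2\mu,\qquad b=N^{-1/2}\Tr ADP^4 .
\]
Then $\|\widetilde A\|_2\le1/\eta_0$ and $|b|\le\tau\|\widetilde A\|_2$. Below, $C_0$ denotes constants that depend only on $\eta_0$.

Consider a sequence of pairs $(D,A)$ for which the limits $t_p$ exist. For each integer $K\ge1$ we shall construct a variable $\chi_K$, whose law depends only on $K$ and $(t_p)$, such that
\begin{equation}\label{goal}
\limsup_{N}d(x_N,\chi_K)\le C_0K^{-1/2}.
\end{equation}
Fix $K$. In proving \eqref{goal} we may pass to subsequences, so we assume that $\eta,\mu,\tau,b$ converge. We use the same letters for their limits.

\subsubsection{An exact decomposition}

Let $E$ be an $N\times K$ Haar frame independent of $Y$. Let the frame $V$ span the kernel of $E_\perp^*Y$, and let $U_\perp$ span the range of $YV_\perp$. Then
\[
Y=N^{-1/2}EHV^*+U_\perp Y'V_\perp^*,
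\]
with $H$ of size $K$ and $Y'$ of size $N-K$. Define
\[
J=\sqrt N\,U^*E,\qquad J'=\sqrt N\,E^*DV,\qquad \Pi=1-E(U^*E)^{-1}U^*,\qquad D'=U_\perp^*DV_\perp .
\]
Since $U^*\Pi=0$, multiplication by $Y$ shows that $Y^{-1}=NVH^{-1}J^{-1}U^*+V_\perp Y'^{-1}U_\perp^*\Pi$. Thus
\begin{equation}\label{split}
\Tr AY^{-1}=\Tr\big(H^{-1}J^{-1}\,NU^*AV\big)+\Tr BY'^{-1},\qquad B=U_\perp^*\Pi AV_\perp .
\end{equation}
The first term will carry the fluctuations. The second will be almost deterministic when $K$ is large.

To find the Jacobian, apply \eqref{BP} first to the adjoint of $E_\perp^*Y$, and then to $YV_\perp$. The two factors are $|\det E_\perp^*U_\perp Y'|^{2K}$ and $|\det Y'|^{2K}$, and we have $|\det E_\perp^*U_\perp|=|\det U^*E|$. Moreover,
\[
\|Y-D\|_2^2=\|N^{-1/2}EH-DV\|_2^2+\|Y'-D'\|_2^2+\|DU\|_2^2-\|U^*DV\|_2^2 .
\]
So, conditionally on the other variables, $Y'$ has density proportional to
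\begin{equation}\label{tilt}
|\det Y'|^{4K}e^{-N\|Y'-D'\|_2^2}.
\end{equation}
The law $\PP$ of $(E,U,V,H)$ has the following density with respect to Haar and Lebesgue measures:
\begin{equation}\label{dens}
c_{N,K}|\det J|^{2K}\,e^{-\|H\|_2^2+2\Re\Tr H^*J'-N\|DU\|_2^2-N\|DV\|_2^2+N\|U^*DV\|_2^2}\ \E|\det(D'-X')|^{4K}.
\end{equation}
The constant does not depend on $D$.

\subsubsection{A Gaussian reference measure}

Under the reference law $\QQ$, the frame $E$ is Haar, the matrix $H$ is standard Gaussian, and
\[
U=P\xi_1(\xi_1^*P^2\xi_1)^{-1/2},\qquad V=P\xi_2(\xi_2^*P^2\xi_2)^{-1/2}.
\]
Here $\xi_1,\xi_2$ are $N\times K$ standard Gaussian, and $E,H,\xi_1,\xi_2$ are independent. We extend $\PP$ to this larger space by keeping the same likelihood ratio $\ell_N=d\PP/d\QQ$. For random quantities, $o(\cdot)$ and $O(\cdot)$ are meant in $\QQ$-probability.

For deterministic $T$, computing the mean and the variance gives
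\begin{equation}\label{quad}
\xi_i^*T\xi_j=\delta_{ij}(\Tr T)1_K+O(\|T\|_2).
\end{equation}
In particular $\xi_i^*P^2\xi_i/N=1+o(1)$. Introduce the $K\times K$ matrices
\[
F_i=\frac{\xi_i^*(1-P^2)\xi_i}{\sqrt N},\qquad F=\frac{\xi_1^*DP^2\xi_2}{\sqrt N},\qquad W=\xi_1^*\widetilde A\xi_2,\qquad \Gamma=\xi_1^*\widetilde A\widetilde A^*\xi_1,
\]
and put $\Lambda_1=U^*P^{-2}U$ and $\Lambda_2=V^*P^{-2}V$. Then
\begin{equation}\label{approx}
\sqrt N(\Lambda_i-1)=F_i+o(1),\qquad \sqrt N\,U^*DV=F+o(1),\qquad NU^*AV=W+o(1).
\end{equation}

The entries of $F_1,F_2,F,W,\Gamma$ are Gaussian quadratic forms. Their means and the Hilbert--Schmidt norms of their coefficient matrices are bounded. A joint cumulant of order $p\ge2$ is a sum of $(p-1)!$ traces of products of these matrices. Along a subsequence the forms therefore converge jointly, and the limit is determined by its cumulants.

For $F_1,F_2,F$ the coefficient matrices have operator norm $O(N^{-1/2})$. Hence every cumulant of order at least three that involves one of them tends to zero. Their only covariance with another matrix of the list that survives in the limit is $\E W_{ij}\overline{F_{ij}}=b$.

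Conditionally on $\xi_1,\xi_2$, the law of $(J,J')$ depends only on the Gram matrix of $(U,DV)$. By \eqref{approx}, this Gram matrix tends to $1_K\oplus(1-\eta^2)1_K$.

We conclude that in the limit under $\QQ$ the following objects are independent:
\begin{itemize}
\item $F_1$ and $F_2$, which are GUE matrices with entries of variance $\av{(1-P^2)^2}=\mu-1$;
\item $F$, $J$, $J'$ and $H$, which have independent centred complex Gaussian entries, of variances $\tau^2$, $1$, $1-\eta^2$ and $1$ respectively;
\item the pair $(W_0,\Gamma)$, where $W_0=W-b\tau^{-2}F$.
\end{itemize}
If $\tau=0$, then $b=0$ and $F=0$, and we take $W_0=W$.

We shall also need to compare $D'$ with $D$. Let $\cW=U\oplus V$, $\cW_\perp=U_\perp\oplus V_\perp$, and
\[
\cG=\begin{pmatrix}-i\eta&D\\D&-i\eta\end{pmatrix}^{-1}=\begin{pmatrix}i\eta P^2&DP^2\\DP^2&i\eta P^2\end{pmatrix},\qquad
\cG'=\cW_\perp\begin{pmatrix}-i\eta&D'\\D'^*&-i\eta\end{pmatrix}^{-1}\cW_\perp^* .
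\]
By \eqref{quad}, $\cW^*\cG\cW=i\eta\mu+o(1)$. The Schur complement formulas give
\begin{align}
\det(D'^*D'+\eta^2)&=\det(D^2+\eta^2)\,|\det\cW^*\cG\cW|=\det(D^2+\eta^2)(\eta\mu)^{2K}(1+o(1)),\label{detcomp}\\
\cG'&=\cG-\cG\cW(\cW^*\cG\cW)^{-1}\cW^*\cG.\label{rescomp}
\end{align}

\subsubsection{The likelihood ratio}

We divide \eqref{dens} by the density of $\QQ$. By \eqref{angular} and \eqref{approx}, the quotient of $e^{-N\|DV\|_2^2}$ by the density of $V$ is
\[
e^{NK\eta^2}\det(D^2+\eta^2)^{-K}e^{-N\Tr(\Lambda_2-\log\Lambda_2)}
=e^{NK(\eta^2-1)}\det(D^2+\eta^2)^{-K}e^{-\frac12\|F_2\|_2^2+o(1)}.
\]
The same holds for $U$, with $F_1$. By Lemma \ref{laplace}(a) and \eqref{detcomp},
\[
\E|\det(D'-X')|^{4K}=c_{N,K}\,e^{-2NK\eta^2}\det(D^2+\eta^2)^{2K}\,\eta^{4K^2}\mu^{2K^2}(1+o(1)).
\]
The exponential factors that depend on $D$ cancel. Let $m_K=\E|\det\Xi|^{2K}$ for $\Xi$ standard Gaussian of size $K$. We obtain
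\begin{equation}\label{LR}
\ell_N=c_{N,K}\,\eta^{4K^2}\mu^{2K^2}\,\frac{|\det J|^{2K}}{m_K}\,
e^{2\Re\Tr H^*J'+\|F\|_2^2-\frac12\|F_1\|_2^2-\frac12\|F_2\|_2^2}\,(1+o(1)).
\end{equation}
The constant is found from the case $D=0$. There $\eta=\mu=1$, the exponent vanishes, and \eqref{dens} shows that $\ell_N=|\det J|^{2K}/\E_\QQ|\det J|^{2K}$ exactly. The moments of $J$ converge to Gaussian moments, so $c_{N,K}\to1$ in \eqref{LR}.

For general $D$, it follows that $\ell_N$ converges in law, jointly with the variables above, to the corresponding expression $\ell$ in the limit variables. The relevant Gaussian integrals are
\[
\E e^{2\Re\Tr H^*J'}=\E e^{(1-\eta^2)\|H\|_2^2}=\eta^{-2K^2},\qquad
\E e^{\|F\|_2^2}=(\eta^2\mu)^{-K^2},\qquad
\E e^{-\frac12\|F_i\|_2^2}=\mu^{-K^2/2}.
\]
Thus $\E\ell=1$, and Le Cam's lemmas apply. In particular, every $o(1)$ term also tends to zero in $\PP$-probability.

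\subsubsection{The first term}

The weight $\ell$ factorizes. In the limit under $\PP$, the objects $H$, $J$, $F$ and $(W_0,\Gamma)$ are therefore still independent, with the following laws.
\begin{itemize}
\item The matrix $\eta H$ is standard Gaussian.
\item The matrix $J$ has density proportional to $|\det J|^{2K}e^{-\|J\|_2^2}$. Thus $JJ^*$ is a Wishart matrix with $2K$ degrees of freedom, and $\E\Tr(JJ^*)^{-1}=1$.
\item The entries of $F$ are Gaussian with variance $\tau^2/(1-\tau^2)=\tau^2+\tau^4/(\eta^2\mu)$.
\item The law of $(W_0,\Gamma)$ is unchanged.
\end{itemize}
Passing from $\QQ$ to $\PP$ thus adds to $\eta W$, in law, an independent Gaussian matrix with entries of variance $|b|^2/\mu$.

The second block of $\widehat A$ is $b(\mu N)^{-1/2}1_N$. Hence the limit of $\eta W$ under $\PP$ equals the limit $\widehat W$ of $\zeta_1^*\widehat A\zeta_2$, where $\zeta_1,\zeta_2$ are independent $2N\times K$ standard Gaussian matrices. The cumulants of $\widehat W$ are fixed multiples of the $t_p$, so its law depends only on $K$ and $(t_p)$.

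By \eqref{approx}, the first term of \eqref{split} converges under $\PP$ to
\[
\chi_K=\Tr(\Xi^{-1}J^{-1}\widehat W),
\]
where $\Xi$ is standard Gaussian and the three matrices are independent.

\subsubsection{The second term}

Put $P_1'=(D'^*D'+\eta^2)^{-1/2}$ and $P_2'=(D'D'^*+\eta^2)^{-1/2}$. By \eqref{rescomp}, $\cG'=\cG T$ with $\|T\|\le1+2\eta_0^{-2}$, with probability tending to one. On this event,
\begin{equation}\label{order}
U_\perp P_2'^2U_\perp^*\oplus V_\perp P_1'^2V_\perp^*=\cG'\cG'^*\le C_0\,\cG\cG^*=C_0\,(P^2\oplus P^2).
\end{equation}
Consequently,
\[
\|P_2'BP_1'\|_2^2\le C_0\|P\Pi AP\|_2^2\le C_0\big(1+\|J^{-1}\sqrt N\,U^*AP\|_2^2\big)
=C_0\big(1+\Tr\Gamma(JJ^*)^{-1}\big)+o(1).
\]
Under $\PP$ the last trace converges in law. Its limit has mean at most $\eta_0^{-2}$, because $\Gamma$ is independent of $J$ and $\E\Gamma\le\eta_0^{-2}1_K$.

We apply Lemma \ref{laplace}(b) to the conditional law \eqref{tilt}. The centre given there is $\Tr BD'^*P_2'^2=\Tr\Pi A\cG'_{21}$, where $\cG'_{21}$ is the lower left block of $\cG'$. This yields
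\begin{equation}\label{second}
\limsup_N\E_\PP\min\big(1,\,|\Tr BY'^{-1}-\Tr\Pi A\cG'_{21}|^2\big)\le C_0/K .
\end{equation}

It remains to identify the centre. With $\mathcal A=\left(\begin{smallmatrix}0&A\\0&0\end{smallmatrix}\right)$, formula \eqref{rescomp} gives
\[
\Tr ADP^2-\Tr\Pi A\cG'_{21}
=\Tr\big[(\cW^*\cG\cW)^{-1}\cW^*\cG\mathcal A\cG\cW\big]+\Tr\big[J^{-1}\sqrt N\,U^*A\cG'_{21}E\big].
\]
We estimate both terms under $\QQ$. For the first, $\|\cG\mathcal A\cG\|_2=\|\widetilde A\|_2$ is bounded. By \eqref{quad} and the inequality $|\Tr T|\le\sqrt N\|T\|_2$, the term is $O(N^{-1/2})$. For the second, $J^{-1}=O(1)$ and $E$ is a Haar frame independent of $U,V$. The term is therefore $O(\|U^*A\cG'_{21}\|_2)$, which by \eqref{order} is $O(\|U^*AP\|_2)=O(N^{-1/2})$.

Both terms thus tend to zero under $\PP$ as well. Together with \eqref{split} and \eqref{second}, this proves \eqref{goal}.

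\subsubsection{Identification of the limit}

By \eqref{goal} and (F2), $x_N$ converges in law to a limit that depends only on $(t_p)$.

Let $A'$ be the diagonal matrix of singular values of $\widehat A$, multiplied by a cyclic permutation matrix. It has size $2N$, trace zero, and the same singular values as $\widehat A$. Apply the convergence just proved in dimension $2N$, to the pair $(0,A')$. By \eqref{hatgin} the numbers $t_p$ are unchanged. So $x_N$ has the same limit as $\Tr A'G(0)$, where $G$ is the Ginibre resolvent of size $2N$.

By Theorem \ref{regimes} at $z=0$, this is also the limit of $\Tr A'\Omega_{2N}$. By \eqref{mixture}, that variable has the law of $\Tr\widehat A\Omega_{2N}$. This proves the second assertion of the theorem. Every sequence of admissible pairs has a subsequence along which the $t_p$ exist, and \eqref{mainlim} follows. \qed

\subsection{Proof of Theorem \ref{trace}}

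\paragraph{Convergence.} Take $A=A_0/\sqrt{N\pi\rho_N}$. By \eqref{grho}, $\|\widehat A\|_2=1$, and the assumptions give $\|\widehat A\|\to0$. Hence $t_1=1$ and $t_p=0$ for $p\ge2$. The pair $(0,N^{-1/2}1_N)$ has the same limits $t_p$.

By Theorem \ref{main}, the left side of \eqref{Zlim} and $N^{-1/2}\Tr\Omega_N\sim\mathcal N_\C(0,\Upsilon_N)$ converge to a common limit $Z$. The characteristic function of the latter variable is $\E e^{-|\omega|^2\Upsilon_N/4}$. By the continuity theorem for Laplace transforms, $\Upsilon_N$ converges in law to a finite variable $\Upsilon$, and $Z\sim\mathcal N_\C(0,\Upsilon)$. In particular, $|Z|^2$ has the law of $\mathcal E'\Upsilon$, where $\mathcal E'$ is an independent exponential variable of mean one.

\paragraph{Tail.} Separating the least eigenvalue of $\Theta_N$ gives $\Upsilon_N=1/\mathcal E+\Upsilon_N'$, where $\mathcal E$ is exponential of mean one. By interlacing, $0\le\Upsilon'_N\le N^{-1}\Tr((\Theta_N)_{[N-1]})^{-1}$, and this bound has mean $(N-1)/N$. Passing to a joint limit along a subsequence, we get $\Upsilon=1/\mathcal E+\Upsilon'$ with $\Upsilon'\ge0$ and $\E\Upsilon'\le1$.

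Now $\PP(\mathcal E'/\mathcal E>u)=1/(1+u)$, while $\PP(\mathcal E'\Upsilon'>u)=o(1/u)$ by integrability. Hence $\PP(|Z|^2>u)\sim1/u$.

\paragraph{Absence of symmetry.} Fix $s>0$ and an integer $k>s$. For $N\ge k$, the variable $k^{-1}\Tr(\Theta_N^{-1})_{[k]}$ has the law of $\Upsilon_k$. Its conditional mean given the eigenvalues of $\Theta_N$ is $\Upsilon_N$. The function $x\mapsto e^{s/x}$ is convex on $(0,\infty)$, and $1/\Upsilon_k\le k^{-1}\Tr\Theta_k$. Therefore
\[
\E e^{s/\Upsilon_N}\le\E e^{s/\Upsilon_k}\le\E e^{s\Tr\Theta_k/k}=(1-s/k)^{-k^2}.
\]
By Fatou's lemma, $\E e^{s/\Upsilon}<\infty$ for all $s$. So $f(u)=\PP(|Z|^2>u)=\E e^{-u/\Upsilon}$ extends to an entire function, with $f(0)=1$.

Suppose that $Z$ and $c/Z$ have the same law. Then $f(u)=1-f(|c|^2/u)$ for $u>0$, hence for all $u\in\C\setminus\{0\}$. This forces $f(u)\to0$ as $|u|\to\infty$. By Liouville's theorem $f=0$, a contradiction. \qed

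\subsection{Lemmas}

\begin{lemma}\label{corners}
Let $B_N$ be rotationally invariant $N\times N$ random matrices such that $(B_N)_{[k]}\law\Phi_k$ for each $k$. Then, for each $C$, we have $d(\Tr AB_N,\Tr A\Phi_N)\to0$ uniformly over $\|A\|_2+|\Tr A|\le C$.
\end{lemma}

\begin{proof}
Call a family of matrices \emph{bounded} if their traces and Hilbert--Schmidt norms are bounded. The trace of a product of $p\ge1$ such matrices is then at most $C^p$, for some constant $C$.

Let $O$ be Haar unitary. The Weingarten function on $S_p$ satisfies $N^p\,\mathrm{Wg}(\pi)=\mathbf 1_{\pi=\mathrm{id}}+O(1/N)$ \cite{CS}. For bounded deterministic $A_i,T_i$, the Weingarten formula therefore gives
\begin{equation}\label{wg}
\E\prod_{i=1}^pN\Tr(A_iOT_iO^*)=\sum_{\pi\in S_p}\Tr_\pi(A_1,\dots,A_p)\Tr_{\pi^{-1}}(T_1,\dots,T_p)+O(1/N),
\end{equation}
where $\Tr_\pi$ is the product of traces along the cycles of $\pi$.

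We first show that $T=B_N/N$ is bounded in probability. Replace $B_N$ by $OB_NO^*$ with $O$ independent, and put $B^\circ=B_N-\av{B_N}$. By \eqref{wg}, conditionally on $B_N$, the variable $N^2|[OB_NO^*]_{12}|^2/\|B^\circ\|_2^2$ has mean $1+o(1)$ and bounded second moment. Since $[B_N]_{12}$ is tight, the Paley--Zygmund inequality shows that $\|B^\circ\|_2/N$ is tight. By \eqref{wg} again, $[OB^\circ O^*]_{11}$ is tight. Since $[B_N]_{11}$ is tight, so is $\av{B_N}=\Tr T$.

Next, let $A_N$ and $A_N'$ be bounded sequences. Suppose that the trace of each nonempty word in $A_N,A_N^*$ converges, and that the same word in $A'_N,A_N'^*$ has the same limit. We claim that
\begin{equation}\label{merge}
d(\Tr A_NB_N,\Tr A_N'B_N)\to0.
\end{equation}
By conditioning, it suffices to compare $N\Tr(A_NOTO^*)$ and $N\Tr(A'_NOTO^*)$ for a bounded deterministic sequence $T$. After extraction, the traces of words in $T,T^*$ converge too. By \eqref{wg}, the mixed moments of order $p$ of the two variables then have the same limits, bounded by $p!\,C^p$. Such moments determine the law, which proves \eqref{merge}.

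Finally, take any bounded sequence $A_N$, and pass to a subsequence along which the traces of all words converge. For indices $m\le N$ in this subsequence, compare $A_N$ with $A_m\oplus0$. By \eqref{merge}, the distance between $\Tr A_NB_N$ and $\Tr A_m(B_N)_{[m]}$ tends to zero as $m\to\infty$, uniformly in $N\ge m$. Hence
\[
\lim_m\limsup_Nd(\Tr A_NB_N,\Tr A_m\Phi_m)=0,
\]
and (F2) concludes the proof.
\end{proof}

\begin{lemma}\label{laplace}
Fix $K$ and $\eta_0$, and put $n=2K$. Let $D$ satisfy \eqref{eta} with $\eta\ge\eta_0$. Let $D'=U_\perp^*DV_\perp$ for any $N\times(N-K)$ frames $U_\perp,V_\perp$, and put $w(q)=e^{-Nq}\det(D'^*D'+q)$. The following hold uniformly in these data as $N\to\infty$.
\begin{itemize}
\item[(a)] $\E|\det(D'-X')|^{2n}=c_{N,K}\,\mu^{-n^2/2}\,w(\eta^2)^n\,(1+o(1))$.
\item[(b)] Let $Y'$ have density proportional to \eqref{tilt}, and let $P_1',P_2'$ be as above. For every matrix $B$,
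\[
\E\big|\Tr B(Y'^{-1}-D'^*P_2'^2)\big|^2\le\Big(\frac1{K\eta^2}+o(1)\Big)\|P_2'BP_1'\|_2^2,
\]
where the $o(1)$ does not depend on $B$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $q=\eta^2+s/\sqrt N$ and $\widehat w(s)=w(q)/w(\eta^2)$, extended by zero for $q<0$. This function is log-concave. In decreasing order, the singular values $d_i$ of $D'$ satisfy $s_{i+2K}(D)\le d_i\le s_i(D)$. With \eqref{eta}, this gives
\[
(\log\widehat w)'(0)=O(N^{-1/2}),\qquad(\log\widehat w)''(s)=-\mu+o(1)
\]
for bounded $s$. Hence $\widehat w(s)=e^{-\mu s^2/2}+o(1)$ locally uniformly, and $\widehat w(s)\le Ce^{-|s|}$ by (F1). Dominated convergence in \eqref{dual} gives (a).

For (b), normalize $\widetilde B=P_2'BP_1'$ so that $\|\widetilde B\|_2=1$. At $\varepsilon=0$, the derivatives $\partial_\varepsilon$ and $\partial_\varepsilon\partial_{\bar\varepsilon}$ of $\log\det((D'+\varepsilon B)^*(D'+\varepsilon B)+q)$ are respectively
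\[
h(q)=\Tr BD'^*(D'D'^*+q)^{-1},\qquad v(q)=q\,\big\|(D'D'^*+q)^{-1/2}B(D'^*D'+q)^{-1/2}\big\|_2^2 .
\]
Write \eqref{dual} for $D'+\varepsilon B$, multiply it by $|e^{-\varepsilon h(\eta^2)}|^{2n}$, and apply $\partial_\varepsilon\partial_{\bar\varepsilon}$ at $\varepsilon=0$. We get the exact identity
\begin{equation}\label{var}
n^2\,\E|\Tr BY'^{-1}-h(\eta^2)|^2=\E_q\Big[\Big|\sum_j\big(h(q_j)-h(\eta^2)\big)\Big|^2+\sum_jv(q_j)\Big],
\end{equation}
where $\E_q$ refers to the density proportional to $\Delta(q)^2\prod_jw(q_j)$.

The resolvent identity gives $h(q)-h(\eta^2)=-s\,\psi(q)$, where
\[
\psi(q)=N^{-1/2}\Tr\widetilde BD'^*(D'D'^*+q)^{-1}.
\]
Let $\beta(q)=\max_i(d_i^2+\eta^2)/(d_i^2+q)$. Then
\[
|\psi(q)|^2\le\max_i\frac{d_i^2}{(d_i^2+q)^2}\le\frac{\beta(q)}{\eta^2},\qquad
v(q)\le q\beta(q)^2\le\max(q,\eta^2)\,\beta(q).
\]
For bounded $s$ we have $\beta(q)=1+o(1)$ and $\psi(q)=\psi(\eta^2)+o(1)$.

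We also have $\beta\widehat w\le Ce^{-|s|}$. For $s\ge0$ this holds because $\beta\le1$. For $s<0$, the product $\beta\widehat w$ is $\widehat w$ with the factor of the least $d_i$ removed, and the argument of (a) applies to it.

We may therefore pass to the limit in \eqref{var}. The limiting density of $s$ is proportional to $\Delta(s)^2\prod_je^{-\mu s_j^2/2}$. Under it, $\sum_js_j$ is the trace of a GUE matrix, which is centred with variance $n/\mu\le n$. The right side of \eqref{var} is thus at most $n\eta^{-2}+n\eta^2+o(1)\le2n\eta^{-2}+o(1)$. Dividing by $n^2$ gives (b).
\end{proof}

\end{document}
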